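\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Model Discrimination with Gaussian Initial Conditions: \\ A Short Proof via Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of Cheong and Manchester on discriminating among finitely many linear Gaussian models. The theorem says that, given a bound on the noise variance and a separation condition on the input, a chi-squared test retains the true model and no other with probability at least $1-\alpha$. Our proof consists of one triangle inequality and one orthogonal projection, and it gives the probability exactly. The bound follows, with the original constants, whenever the test counts at least one initial-condition coordinate for the true model. In the only other case, where a deterministic initial condition is deleted from the test, the same formula shows that the bound can fail and how to correct the threshold. A two-sample example illustrates both cases.
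\end{abstract}

\section{INTRODUCTION}

A fault in a controlled system may leave little trace in the data collected during routine operation. One remedy is to apply a probing input, chosen so that the healthy and faulty models predict clearly different outputs. The designer then needs to know how different the predictions must be for the diagnosis to reach a given confidence level.

For bounded disturbances, the established approach is to make the sets of possible outputs disjoint. This is done in \cite{Campbell:2004} for energy bounds and in \cite{Scott:2014} for zonotopes. For Gaussian disturbances the output distributions overlap, and it is common to optimize a surrogate for the error probability. For example, \cite{Noom:2024} minimizes a Bhattacharyya bound, and \cite{Munster:2026} maximizes a worst-case expected noncentrality parameter.

In \cite[Theorem 1]{Cheong:2013}, Cheong and Manchester gave an explicit condition on the input under which a bank of chi-squared tests isolates the true model with probability at least $1-\alpha$. Their input design problems are built on this condition. Their proof bounds the reconstructed noise by the actual noise, carries out a separate estimate for each of two alternative hypotheses, converts these estimates into conditional probabilities, and recombines them. We know of no simpler proof in the literature, although we have not been able to consult the later article \cite{Cheong:2015} by the same authors.

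In this paper we compute the probability of success directly. The true model can never pass the test together with another model, so success is the same event as the true model passing. That event concerns only the length of a projected Gaussian vector. The argument needs no case distinction, no conditioning, and no comparison with the length of the actual noise. Dropping the comparison also removes a miscount of degrees of freedom in the original proof.

The ingredients are not new. The affine relation between reconstructed noise vectors, and the use of the triangle inequality on it, come from \cite{Cheong:2013}. Viewing discrimination as disjointness of output sets is the idea of \cite{Campbell:2004}, \cite{Scott:2014}. The chi-squared law of a projected Gaussian vector is classical \cite{Cochran:1934}, and we include its one-line justification.

The contents are as follows: Section \ref{sec:Model}: the models and the test; Section \ref{sec:Input}: the theorem with the exact probability, and the degenerate case in which the original bound needs correction; Section \ref{sec:Example}: an example. The complete proof is in the APPENDIX.

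Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the corresponding operator norm, a prime denotes transposition, and $\alpha\in(0,1)$ is fixed. We write $X_d$ for a sum of the squares of $d$ independent standard normal variables, and define $\chi_{1-\alpha,d}>0$ by $P[X_d\le\chi_{1-\alpha,d}^2]=1-\alpha$. Since each further square enlarges the sum, $\chi_{1-\alpha,d}$ is strictly increasing in $d$.

\section{MODEL DISCRIMINATION}\label{sec:Model}

We work in the setting of \cite{Cheong:2013}. A fixed input $\mathbf{u}\in\mathbb{R}^T$ is applied over $T$ samples, and an output $\mathbf{y}\in\mathbb{R}^T$ is recorded. According to model $n\in\{1,\cdots,N\}$,
\begin{equation}\nonumber
\mathbf{y}=G_n\mathbf{u}+\Psi_n(\bar x_n+Q_nv_n)+H_n\mathbf{s}_n,
\end{equation}
where $\bar x_n+Q_nv_n$ is the initial condition and $\mathbf{s}_n$ drives the disturbance. The assumptions are:
\begin{enumerate}
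\item The quantities $G_n$, $\Psi_n$, $Q_n$, $H_n$, $\bar x_n$ are known, and the $T\times T$ matrix $H_n$ is invertible.
\item The vector $p_n=\begin{bmatrix}v_n' &\mathbf{s}_n'\end{bmatrix}'$, of dimension $T_n=T+\dim v_n$, is Gaussian with mean zero and covariance $\sigma_n^2I$, where $\sigma_n\ge0$.
\end{enumerate}
With the abbreviations
\begin{equation}\nonumber
m_n=G_n\mathbf{u}+\Psi_n\bar x_n,\qquad L_n=\begin{bmatrix}\Psi_nQ_n &H_n\end{bmatrix},
\end{equation}
the model reads $\mathbf{y}=m_n+L_np_n$. Because of the block $H_n$, the matrix $L_n$ has rank $T$, and its pseudoinverse is $L_n^+=L_n'(L_nL_n')^{-1}$. Thus $L_nL_n^+=I$, and $L_n^+L_n$ is the orthogonal projection onto the $T$-dimensional row space of $L_n$.

The noise reconstructed from the data under model $n$ is
\begin{equation}\label{eq:fic}
\tilde p_n=L_n^+(\mathbf{y}-m_n).
\end{equation}
We say that model $n$ \emph{passes} if $|\tilde p_n|\le r_n$, and is rejected otherwise. Given a known noise bound $\bar\sigma\ge0$, the threshold is
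\begin{equation}\label{eq:threshold}
r_n=\bar\sigma\chi_{1-\alpha,T_n-1},
\end{equation}
which presupposes $T_n\ge2$. This is the test (7) of \cite{Cheong:2013}, where it is expressed through $\hat\sigma_n^2=|\tilde p_n|^2/T_n$.

\section{INPUT DESIGN FOR MODEL DISCRIMINATION}\label{sec:Input}

For two models $i$ and $j$, define as in \cite{Cheong:2013}
\begin{equation}\nonumber
\tilde\mu_{ji}=L_j^+(m_i-m_j),\qquad \tilde\Sigma_{ji}=L_j^+L_i.
\end{equation}
The input enters only through $\tilde\mu_{ji}$, and the aim of the design is to achieve
\begin{equation}\label{eq:separation}
|\tilde\mu_{ji}|>r_j+\|\tilde\Sigma_{ji}\|\,r_i.
\end{equation}
The choices $(i,j)=(n_1,n_2)$ and $(i,j)=(n_2,n_1)$ give exactly conditions (10) and (11) of \cite{Cheong:2013}.

\medskip

\begin{theorem}\label{thm:main}
Let the data be generated by model $n_1$ with $\sigma_{n_1}\le\bar\sigma$. Assume that, for each $n_2\ne n_1$, inequality \eqref{eq:separation} holds with $(i,j)=(n_1,n_2)$ or with $(i,j)=(n_2,n_1)$. Then
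\begin{equation}\label{eq:exact}
P[\text{only model $n_1$ passes}]=P\left[\sigma_{n_1}^2X_T\le r_{n_1}^2\right].
\end{equation}
If $\dim v_{n_1}\ge1$, this probability is at least $1-\alpha$.
\end{theorem}

\medskip

The last assertion is Theorem 1 of \cite{Cheong:2013}. The condition $\dim v_{n_1}\ge1$ says only that the vector $v_{n_1}$ is present and is counted in $T_{n_1}$. The matrices $Q_n$ may be singular or zero, and the models may differ in order.

\medskip

\begin{rem}\label{rem:degenerate}
When $Q_n=\mathbf{0}$, a convention in \cite{Cheong:2013} deletes the initial-condition coordinates from $\tilde p_n$. If this is done for the true model, so that $T_{n_1}=T$, then the bound stated there is false in general. Indeed, \eqref{eq:exact} is at least $1-\alpha$ if and only if
\begin{equation}\label{eq:iff}
\sigma_{n_1}\chi_{1-\alpha,T}\le r_{n_1},
\end{equation}
and for $r_{n_1}=\bar\sigma\chi_{1-\alpha,T-1}$ this fails at $\sigma_{n_1}=\bar\sigma>0$. Formula \eqref{eq:exact} therefore yields the original conclusion in every instance in which it is true.
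\end{rem}

\medskip

\begin{rem}\label{rem:repair}
The proof of \eqref{eq:exact} applies to arbitrary thresholds $r_n\ge0$, provided that the same ones are used in the test and in \eqref{eq:separation}. By \eqref{eq:iff}, the choice
\begin{equation}\label{eq:corrected}
r_n=\bar\sigma\chi_{1-\alpha,T}
\end{equation}
gives the bound $1-\alpha$ with no condition on $\dim v_{n_1}$. If every $v_n$ is present, these thresholds are no larger than those in \eqref{eq:threshold}, so they demand no more of the input.
\end{rem}

\medskip

\begin{rem}\label{rem:original}
The proof in \cite{Cheong:2013} uses $|\tilde p_{n_1}|\le|p_{n_1}|$ and assigns probability $1-\alpha$ to the event $|p_{n_1}|\le\sigma_{n_1}\chi_{1-\alpha,T_{n_1}-1}$. Since $p_{n_1}$ has $T_{n_1}$ independent components, the probability of that event is strictly smaller whenever $\sigma_{n_1}>0$. The stated constants are nevertheless valid for $\dim v_{n_1}\ge1$, because $\tilde p_{n_1}$ has only $T$ degrees of freedom.
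\end{rem}

\section{AN EXAMPLE}\label{sec:Example}

Consider a unit-gain actuator that may have failed completely, observed for $T=2$ samples. Take $G_1=I$, $G_2=\mathbf{0}$ and, for both models, $H_n=I$, $\Psi_n=\begin{bmatrix}1 &0\end{bmatrix}'$ and $\bar x_n=0$. Let model $1$ be true, with $\sigma_1=\bar\sigma=1$, and let $\alpha=0.05$ and $\mathbf{u}=\begin{bmatrix}0 &5\end{bmatrix}'$. In both cases below, $|\tilde\mu_{21}|=5$, $\|\tilde\Sigma_{21}\|=1$ and $r_1=r_2=r<2.5$. Hence \eqref{eq:separation} holds, and by \eqref{eq:exact} the probability of success is
\begin{equation}\nonumber
P[X_2\le r^2]=1-e^{-r^2/2}.
\end{equation}

First, let $Q_1=Q_2=1$. Then $T_n=3$ and $r=\chi_{0.95,2}\approx2.448$, and the probability is exactly $0.95$. Thus the bound in Theorem \ref{thm:main} is attained. The comparison with $|p_1|$ described in Remark \ref{rem:original} would give only $P[X_3\le r^2]\approx0.888$.

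Next, let $Q_1=Q_2=0$ and delete $v_1$ and $v_2$. Then $T_n=2$ and $r=\chi_{0.95,1}\approx1.960$, and the probability falls to about $0.85$, as anticipated in Remark \ref{rem:degenerate}. The threshold \eqref{eq:corrected} restores it to $0.95$.

\section{CONCLUSION}

We have derived the discrimination guarantee of \cite{Cheong:2013} from two facts. Separated models cannot both pass the test, and the reconstructed noise of the true model is an isotropic Gaussian vector in a space of dimension $T$. Under the separation condition these facts determine the probability of success exactly. For $\sigma_{n_1}\le\bar\sigma$, it is at least $1-\alpha$ with the original thresholds when $v_{n_1}$ is present, and with the thresholds \eqref{eq:corrected} in all cases.

\section*{APPENDIX}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that models $i$ and $j$ both pass. Since $L_iL_i^+=I$, definition \eqref{eq:fic} gives $m_i=\mathbf{y}-L_i\tilde p_i$. Substituting this into $\tilde\mu_{ji}=L_j^+(m_i-m_j)$, we obtain
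\begin{equation}\nonumber
|\tilde\mu_{ji}|=|\tilde p_j-\tilde\Sigma_{ji}\tilde p_i|\le r_j+\|\tilde\Sigma_{ji}\|\,r_i,
\end{equation}
which is the negation of \eqref{eq:separation}. By the hypothesis, model $n_1$ therefore passes alone whenever it passes at all.

The vector $\tilde p_{n_1}=L_{n_1}^+L_{n_1}p_{n_1}$ is the orthogonal projection of $p_{n_1}$ onto a subspace of dimension $T$. In an orthonormal basis of that subspace, its coordinate vector is Gaussian with mean zero and covariance $\sigma_{n_1}^2I$. Hence $|\tilde p_{n_1}|^2$ is distributed as $\sigma_{n_1}^2X_T$, which proves \eqref{eq:exact}. If $\dim v_{n_1}\ge1$, then $T_{n_1}-1\ge T$, so $r_{n_1}\ge\sigma_{n_1}\chi_{1-\alpha,T}$ and the probability is at least $1-\alpha$. \hfill$\blacksquare$

\end{document}
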